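# Limits of Power Control for Over-the-Air Federated Edge Learning with a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Power control for *over-the-air federated edge learning* (Air-FEEL) is commonly designed by minimizing a convergence bound for smooth *Polyak–Łojasiewicz* (PL) losses. With a fixed learning rate and a constant received gain, this bound levels off at order $\kappa\Delta$, where $\kappa$ is the condition number and $\Delta$ is the scale of the channel-noise floor for convex losses. We determine how far this floor can be lowered, assuming exact local gradients, a bounded received gain, stable steps, and $\kappa$ above an absolute constant. For sufficiently large models, it cannot be lowered by more than a constant factor. We construct one loss on which every power control policy that is independent of the noise eventually has a gap of at least order $\kappa\Delta$, even if training starts at a minimizer. For a fixed model size and a vanishing learning rate, however, a constant gain has a worst-case time-averaged floor of exact order $\Delta\ln\kappa$. Every nonconstant slow periodic gain brings the floor back to order $\kappa\Delta$, once the model size exceeds a profile-dependent multiple of $\ln\kappa$. Consequently, transmitting with more power in every round can raise the worst-case floor by a factor of order $\kappa/\ln\kappa$.

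## I. Introduction

In *federated edge learning*, devices train a common model by repeatedly reporting gradients to an edge server. Air-FEEL lets them transmit simultaneously, so that the wireless channel adds the reports [1], [2]. The server then sees a gradient that is scaled by fading and corrupted by receiver noise. Transmit power determines how these two effects enter the model.

Cao, Zhu, Xu and Cui [3] proposed to choose the powers by minimizing a bound on the final optimality gap. Their bound combines the descent inequality with the PL condition [4], under a fixed learning rate. The approach was extended in [5], which also studies the error floor caused by biased aggregation. The channel-noise term in [3] accumulates to about $\kappa=L/\mu$ times the long-run average gap that a convex loss can have. Convex examples therefore cannot tell whether this term is necessary, or whether it ranks policies correctly.

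Existing converses do not answer these questions. Yang *et al.* [6] showed that channel noise leaves a nonvanishing error, but their bound does not involve $\kappa$. Jha, Mayekar and Tyagi [7] obtained information-theoretic limits for convex losses. For PL losses, Yue, Fang and Lin [8] proved that gradient descent is optimal among deterministic first-order methods. The closest result is that of Masiha, Kiyavash and Thiran [9], who showed that an extra factor $\kappa$ is unavoidable in stochastic oracle complexity. Their loss depends on the target accuracy, and their noise is designed to hide coordinates. Their result does not determine the long-run gap on one fixed loss under white Gaussian noise.

We show that this gap depends on both the model size and the time variation of the gain. Theorem 1 gives a single large model on which the factor $\kappa$ is unavoidable for all bounded gain sequences, all initial points, and all sufficiently large horizons. Theorem 2 reduces $\kappa$ to $\ln\kappa$, and no further, for a constant gain as the learning rate vanishes. Theorem 3 shows that an arbitrarily small slow periodic ripple destroys this improvement in dimension logarithmic in $\kappa$.

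Our construction uses the Brownian ratchet of statistical physics, including its weak-potential and fast-flashing expansions [10]. It is also known that discretization breaks reversibility [11] and that noise can move iterates along a set of minimizers [12]. We make such motion drive the loss upward, inside a globally PL function and uniformly over gain sequences. The upper bound combines the Fisher-information analysis of [13], [14] with a path argument in the spirit of [15]. A logarithmic bound on the Gibbs mean of a dissipative loss appears in [16].

## II. System Model

Throughout, $c,C>0$ are absolute constants whose values may change between occurrences.

### A. Learning Model

We use the model of [3], with $K$ devices and a parameter vector $\mathbf w\in\mathbb R^q$. The loss $F$ has minimum $F^\star$.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (PL Inequality).** $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^\star)$ for all $\mathbf w$.

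**Assumption 3 (Exact Gradients).** Each device reports $\nabla F$ at the current model.

Assumption 3 isolates the channel noise. Exact gradients satisfy the variance assumption of [3] for every variance bound, so our lower bounds apply to that larger class. We assume $\kappa=L/\mu\ge\kappa_0$, a sufficiently large absolute constant.

### B. Communication Model

In round $n$, device $k$ has channel magnitude $h_k^{(n)}$ and power $p_k^{(n)}$. From a deterministic initial model, the update with learning rate $\eta$ is

$$\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta a^{(n)}\nabla F(\mathbf w^{(n)})-\frac{\eta}{K}\mathbf z^{(n)},\qquad a^{(n)}=\frac1K\sum_{k=1}^K h_k^{(n)}\sqrt{p_k^{(n)}},\tag{1}$$

where the $\mathbf z^{(n)}\sim\mathcal N(0,N_0\mathbf I)$ are independent. We call $a^{(n)}$ the *gain*.

A policy may depend on the loss, the horizon, and all past and future channels, but not on the noise realization. We condition on the channels and on any randomness of the policy, so the gains are deterministic. We assume

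$$0\le a^{(n)}\le\bar a,\qquad \varepsilon\triangleq\eta L\bar a\le1,\qquad\text{and define}\quad\Delta\triangleq\frac{\eta N_0q}{K^2\bar a}.\tag{2}$$

A bound $\bar a$ exists under a peak power constraint with bounded fading. It also exists under arbitrary fading if the policy caps the received amplitude. Average power constraints only restrict the policies further.

### C. Error Floor

The *error floor* is

$$\mathcal E=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[F(\mathbf w^{(n)})-F^\star].$$

The descent and PL inequalities give

$$\mathbb E[F(\mathbf w^{(n+1)})-F^\star]\le(1-\mu\eta a^{(n)})\,\mathbb E[F(\mathbf w^{(n)})-F^\star]+\frac{\eta^2LN_0q}{2K^2}.\tag{3}$$

The noise term is that of [3, Theorem 1]. The contraction factor there omits cross terms between devices, so we use (3) as the benchmark. If all gains are at least $\bar a/\Gamma$, it yields

$$\mathcal E\le\Gamma\kappa\Delta/2.\tag{4}$$

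For a convex loss and constant gain $\bar a$, telescoping the squared distance to a minimizer gives $\mathcal E\le\Delta/2$.

## III. Converse for Air-FEEL with Arbitrary Power Control

In this section, we show that the factor $\kappa$ in (4) is necessary for large models.

**Theorem 1 (One Loss for All Policies).** Let $\Gamma\in[1,\infty]$ and $R=\min\{2\Gamma,\kappa^2\}$, and suppose that

$$q\ge CR\big(R+\ln(\kappa/\varepsilon)\big).$$

There is a loss $F$ satisfying Assumptions 1 and 2 with the following property. For every initial model there is an $N_1$ such that

$$\mathbb P\big(F(\mathbf w^{(N)})-F^\star\ge c\kappa\Delta\big)\ge0.9\tag{5}$$

for all $N\ge N_1$ and all gain sequences with values in $[\bar a/\Gamma,\bar a]$. The choice $\Gamma=\infty$ covers every policy satisfying (2).

Write $F(\mathbf w)=F^\star+\Delta f(\sqrt{L/\Delta}\,\mathbf w)$. In the rescaled variable, (1) becomes

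$$\mathbf w_{n+1}=\mathbf w_n-\gamma_n\nabla f(\mathbf w_n)+\sqrt{\varepsilon/q}\,\mathbf Z_n,\qquad\gamma_n=\varepsilon u_n,\quad u_n=a^{(n)}/\bar a,\tag{6}$$

with standard Gaussian $\mathbf Z_n$. We need a 1-smooth $f$ with PL constant $1/\kappa$ on which (6) reaches level $c\kappa$.

### A. Construction of the Loss

Split $\mathbf w=(x,s,\mathbf y)\in\mathbb R\times\mathbb R\times\mathbb R^{d}$, where $d=q-2$, and put $r=\|\mathbf y\|$. Noise will keep $r$ away from zero, which switches on a periodic potential. That potential makes $x$ drift and couples $s$ to $x$, so $s$ is pulled uphill.

Let $\lambda=11/\kappa\le1/8$, $s_-=\max\{-s,0\}$, and $\mathcal C=\{(s,\mathbf y):s\ge r\}$. Fix a smooth nondecreasing function $\varphi$ equal to 0 on $[0,1/6]$ and to 1 on $[1/3,\infty)$. For parameters $0\le\alpha\le1$ and $1\le\omega\le m$, define $f=f_0+f_1$ by

$$f_0=\frac{r^2+\operatorname{dist}((s,\mathbf y),\mathcal C)^2}{16}+\frac{s_-^2}{4}+\frac{\lambda s^2}{2},$$

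$$f_1=\beta\varphi(r)\Big[1-\cos\Big(s-\frac{\omega x}{m}\Big)+\frac{\alpha}{\omega^2}\Big(2-\sin\omega x+\frac12\sin2\omega x\Big)\Big].$$

The bracket is nonnegative. The bracket, $\varphi(\|\mathbf y\|)$, and their first two derivatives are bounded in norm by absolute constants. We can therefore fix an absolute $\beta\in(0,1/6]$ such that $\|\nabla^2f_1\|\le1/4$.

**Lemma 1.** The function $f$ is 1-smooth, has PL constant $1/\kappa$, and vanishes exactly on the $x$-axis. At each point, $\nabla_{\mathbf y}f$ is $\mathbf y$ times a scalar in $[1/8,1/2]$. Moreover,

$$-\partial_sf_0\ge\max\{-\lambda s,\ r/16-s/2\}.\tag{7}$$

*Proof.* The squared distance to $\mathcal C$ is convex and 2-smooth. It equals $0$, $(r-s)^2/2$ and $r^2+s^2$ in the regions $s\ge r$, $|s|\le r$ and $s\le-r$, respectively. Hence $f_0$ is $3/4$-smooth and $\lambda$-strongly convex in $(s,\mathbf y)$, and $\partial_rf_0\in[r/8,r/4]$. Also,

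$$-\partial_sf_0\ge\max\{r-s,0\}/16+s_-/2-\lambda s,$$

which implies (7).

Since $f_1$ and $\nabla f_1$ vanish at $\mathbf y=0$, we have $f_1\le r^2/8$ and $\|\nabla f_1\|\le r/4$. Together with $\partial_rf_1\ge0$, this proves the claim about $\nabla_{\mathbf y}f$. It follows that $r\le8\|\nabla f\|$ and $\|\nabla f_0\|\le3\|\nabla f\|$. Thus

$$f\le\frac{\|\nabla f_0\|^2}{2\lambda}+\frac{r^2}{8}\le\Big(\frac9{2\lambda}+8\Big)\|\nabla f\|^2\le\frac\kappa2\|\nabla f\|^2.\qquad\blacksquare$$

### B. Drift in the Periodic Potential

Let $g(\theta)=\cos\theta-\cos2\theta$. Although $g$ has mean zero, it produces a drift of third order in its amplitude.

**Lemma 2.** Let $\rho\in[1/9,1)$, $\delta=1-\rho$, $b\in(0,1]$, and $\alpha_n=b\delta u_n$ with deterministic $u_n\in[0,1]$. Suppose that

$$\theta_{n+1}=\theta_n+\alpha_ng(\theta_n)+e_n+\xi_n,\tag{8}$$

where $e_n$ is determined by the past, $|e_n|\le b^4\delta$, and $\xi_n\sim\mathcal N(0,2\ln(1/\rho))$ is independent of the past. For every initial state and every $B\ge1$,

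$$\begin{aligned}\mathbb E[\theta_{B+1}-\theta_1]\ge{}&\sum_{i<j<n\le B}\alpha_i\alpha_j\alpha_nH(j-i,n-j)\\&+\frac14\sum_{j<n\le B}\rho^{n-j}\alpha_j^2\alpha_n-C(b^4\delta B+1),\end{aligned}\tag{9}$$

where $H(l,l')=\frac12\rho^{4l+l'}+\frac12\rho^{l+4l'}-\frac14\rho^{l+l'}$.

*Proof.* Write $O_n(b^j)$ for a quantity of magnitude at most $C(b^j+\rho^{n/2})$. Summing a geometric series shows that $|t_1|\le1$ and $|t_{n+1}|\le\rho|t_n|+\delta O_n(b^j)$ imply $t_n=O_n(b^j)$. We apply this rule three times to the identity

$$\mathbb Ee^{\mathrm il\theta_{n+1}}=\rho^{l^2}\,\mathbb Ee^{\mathrm il(\theta_n+\alpha_ng(\theta_n)+e_n)}.$$

Let $\mathsf C_l(n)=\mathbb E\cos l\theta_n$ and $\mathsf S_l(n)=\mathbb E\sin l\theta_n$. At order zero, the rule shows that both are $O_n(b)$ for $1\le l\le6$.

The averages of $g(\theta)\cos l\theta$ over a period are $\frac12,-\frac12,0,0$ for $l=1,2,3,4$. Expansion to first order therefore gives $\mathsf S_3(n),\mathsf S_4(n)=O_n(b^2)$ and

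$$\mathsf S_1(n)=\frac12\sum_{i<n}\rho^{n-i}\alpha_i+O_n(b^2),\qquad\mathsf S_2(n)=-\sum_{i<n}\rho^{4(n-i)}\alpha_i+O_n(b^2).$$

For the second order, use

$$2g\sin\theta=\sin\theta+\sin2\theta-\sin3\theta,\qquad2g\sin2\theta=\sin\theta+\sin3\theta-\sin4\theta.$$

The averages of $g^2\cos\theta$ and $g^2\cos2\theta$ are $-\frac12$ and $\frac14$. Hence

$$\mathsf C_1(n+1)=\rho\Big[\mathsf C_1(n)-\frac{\alpha_n}2\big(\mathsf S_1(n)+\mathsf S_2(n)\big)+\frac{\alpha_n^2}4\Big]+\delta O_n(b^3),$$

$$\mathsf C_2(n+1)=\rho^4\Big[\mathsf C_2(n)-\alpha_n\mathsf S_1(n)-\frac{\alpha_n^2}2\Big]+\delta O_n(b^3).$$

Solving these recursions gives

$$\mathbb Eg(\theta_n)=\sum_{i<j<n}\alpha_i\alpha_jH(j-i,n-j)+\sum_{j<n}\Big(\frac{\rho^{n-j}}4+\frac{\rho^{4(n-j)}}2\Big)\alpha_j^2+O_n(b^3).$$

Multiply by $\alpha_n$, add $\mathbb Ee_n$, and sum over $n\le B$. Since $\delta\sum_n\rho^{n/2}\le2$, we obtain (9). $\blacksquare$

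### C. From Drift to Optimality Gap

We track the noise accumulated under a policy through

$$\Pi_{t,n}=\prod_{j=t}^{n-1}(1-\gamma_j/2),\qquad v_n=\varepsilon\sum_{t=1}^{n-1}\Pi_{t+1,n}^2.$$

Then $v_{n+1}=(1-\gamma_n/2)^2v_n+\varepsilon\ge(1-\gamma_n)v_n+\varepsilon$. In particular, $v_n\ge1/2$ for $n\ge1+1/\varepsilon$.

Given $R\ge1$, call round $n$ *calm* if $v_n\le R$. If rounds $t,\dots,t'$ are calm, summing the last inequality gives

$$\sum_{n=t}^{t'-1}\gamma_n\ge\frac{(t'-t)\varepsilon}{R}-1.\tag{10}$$

Let $\mathcal U$ be a family of sequences $(u_n)$. Call $(\rho,b,B)$, as in Lemma 2, a *motor* for $\mathcal U$ if two conditions hold. First, $b\delta\le\beta\varepsilon$. Second, the right side of (9) is at least 1 for every block $u_t,\dots,u_{t+B-1}$ of a sequence in $\mathcal U$ whose rounds $t,\dots,t+B$ are calm. Put

$$D=2+1/b+(\delta+\varepsilon)B+\delta/\varepsilon.$$

**Proposition 1.** Suppose that $\mathcal U$ has a motor, and that either $R\ge\kappa^2$ or all rounds of all its sequences are calm. Let

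$$q\ge\max\{\varepsilon/\delta,\ CR\ln(\kappa RD)\}.$$

Then $\alpha,\omega,m$ and an integer $W$ can be chosen so that $\mathbb P(f(\mathbf w_N)\ge c\kappa)\ge0.9$ for every sequence in $\mathcal U$, every $\mathbf w_1$, and every $N\ge W+1+(1+Rs_1^2)/\varepsilon$.

*Proof.* With a large absolute constant $C_0$, take

$$\alpha=\frac{b\delta}{\beta\varepsilon},\quad\omega^2=\frac{2q\ln(1/\rho)}{\varepsilon},\quad m=C_0\kappa qD^4,\quad J=\lceil\kappa m\rceil,\quad W=JB.$$

Since $2\delta\le2\ln(1/\rho)\le5\delta$, we have $1\le\omega^2\le m$. Define

$$\theta_n=\omega x_n,\qquad X_n=\theta_n/m,\qquad\chi_n=s_n-X_n,\qquad s^\circ=\frac{\beta}{8\lambda}=\frac{\beta\kappa}{88}.$$

We work in the window $[N-W,N]$. It is covered by at most $W\varepsilon+2$ integer intervals of length at most $1/\varepsilon$, which we call *stretches*. Note that $\ln(W\varepsilon+2)\le C\ln(\kappa qD)$. By the condition on $q$, events of probability at most $2e^{-cq/R}$, one per stretch, have total probability at most $0.02$.

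Let $t_0\ge N-W$ be the least index such that rounds $t_0,\dots,N$ are calm. Set $t_0=N+1$ if round $N$ is not calm.

*Step 1: The periodic potential stays on.* Fix a stretch ending at $n_1$. For $1\le n\le n_1$, set

$$A_n=3v_{n_1}-2\Pi_{n,n_1}^2v_n,\qquad M_n=(A_1/A_n)^{d/2}\exp\big(-q\Pi_{n,n_1}^2r_n^2/A_n\big).$$

We have $A_n=A_{n+1}+2\varepsilon\Pi_{n+1,n_1}^2$. By Lemma 1, the conditional mean of $\mathbf y_{n+1}$ has norm at least $(1-\gamma_n/2)r_n$. The Gaussian identity

$$\mathbb Ee^{-t\|\mathbf y+\sigma\mathbf Z\|^2}=(1+2t\sigma^2)^{-d/2}e^{-t\|\mathbf y\|^2/(1+2t\sigma^2)}$$

then shows that $M_n$ is a supermartingale, with $M_1\le1$.

Within the stretch, $\Pi_{n,n_1}^2v_n\ge1/8$ and $0\le v_{n_1}-\Pi_{n,n_1}^2v_n\le1$. Thus $\tau_n=\Pi_{n,n_1}^2v_n/A_n$ lies in $[1/25,1]$. If $r_n^2\le v_n/4$, then $d\ge3q/4$ gives

$$M_n\ge(1+2\tau_n)^{d/2}e^{-q\tau_n/4}\ge e^{q/200}.$$

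The maximal inequality and a union bound show that, with probability at least $0.98$,

$$r_n^2\ge v_n/4\ge1/8\qquad(N-W\le n\le N).\tag{11}$$

On this event, $\varphi(r_n)=1$ throughout the window.

*Step 2: $X_n$ advances.* On (11), $\theta_n$ obeys (8) with

$$e_n=\beta\gamma_n(\omega^2/m)\sin\chi_n,\qquad|e_n|\le5q\delta/m\le b^4\delta.$$

To avoid conditioning on (11), let $\tilde\theta_n$ solve (8) from $\tilde\theta_{t_0}=\theta_{t_0}$, with the same $e_n$ and the same noise. The two processes agree on (11).

Divide $[t_0,N]$ into at most $J$ blocks of $B$ steps, the last possibly incomplete. Each complete block has conditional mean increment at least 1. The largest displacement within a block has second moment at most $CD^2$.

Apply Kolmogorov's inequality to the martingale of centered block increments, and Markov's inequality to the displacements within blocks. All these quantities have magnitude at most $m/8$, except with probability $CJD^2/m^2\le0.02$. Outside this exceptional event, and on (11),

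$$X_N-X_t\ge\frac1m\Big(\frac{N-t}{B}-2-\frac{5m}{8}\Big)\ge\frac{N-t}{mB}-1\qquad(t_0\le t\le N).\tag{12}$$

*Step 3: $s_n$ does not fall behind.* Let $\zeta_n$ be the Gaussian noise in $\chi_{n+1}-\chi_n$. Its variance is at most $2\varepsilon/q$. Put

$$Y_n=\sum_{j=N-W}^{n-1}\Big(\zeta_j+\frac{\beta\varepsilon}{4R}\Big).$$

From the start of a stretch, $Y$ rises by $1/8$ within that stretch with probability at most $e^{-q/1024}$. It ever falls $1/8$ below that starting value with probability at most $e^{-\beta q/(32R)}$, because $e^{-\beta qY_n/(4R)}$ is a supermartingale. Hence, with probability at least $0.98$,

$$Y_{t'}-Y_t\ge-1/4\qquad(N-W\le t\le t'\le N).\tag{13}$$

Assume (11)–(13) and let $t_0\le n<N$. The drift of $X_n$ is at most $3\beta\gamma_n/m\le\beta\gamma_n/8$. By (7),

$$\chi_{n+1}\ge(1-\lambda\gamma_n)s_n-X_n-\beta\gamma_n(\sin\chi_n+1/8)+\zeta_n.\tag{14}$$

While $s_n\le s^\circ$, the increment of $\chi_n$ is therefore at least $\beta\gamma_n(-\sin\chi_n-1/4)+\zeta_n$. By (13), one such step lowers $\chi$ by at most $1/2$. By (10) and (13), any run of such steps with $\sin\chi_n\le-1/2$ also lowers it by at most $1/2$.

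The set $\{\sin\chi\le-1/2\}$ consists of intervals of length $2\pi/3>1$, repeated with period $2\pi$. Once above the upper endpoint of one of them, $\chi$ cannot fall more than 1 below that endpoint. So $\chi$ loses at most $2\pi+1<8$ over any run of steps with $s_n\le s^\circ$. This leaves two alternatives.

- **(a)** Suppose that $s_n>s^\circ$ for some $n\in[t_0,N]$, and take the last such $n$. If $n<N$, then (14) gives $\chi_{n+1}\ge s^\circ-X_n-1/2$. With (12), this yields $s_N\ge s^\circ-10$, which also holds if $n=N$.
- **(b)** Otherwise, if $t_0\le N$, then $s_N\ge s_{t_0}+(N-t_0)/(mB)-9$.

*Step 4: The earlier rounds cannot help.* By (7) and $|\partial_sf_1|\le\beta$, every round satisfies

$$s_{n+1}\ge(1-\gamma_n/2)s_n+\gamma_n(r_n/16-\beta)+\sqrt{\varepsilon/q}\,Z_{n,2},$$

where $Z_{n,2}$ is the second coordinate of $\mathbf Z_n$. Unroll this up to a deterministic calm round $n$ in the window, using

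$$\sum_{t=t'}^{n-1}\Pi_{t+1,n}\gamma_t=2(1-\Pi_{t',n}).$$

The accumulated noise has variance $v_n/q\le R/q$. Also, $(n-1)\varepsilon\Pi_{1,n}^2\le v_n\le R$ gives $|\Pi_{1,n}s_1|\le1$. Thus, with probability at least $0.98$,

$$s_n\ge-3+\frac1{16}\sum_{t<n}\Pi_{t+1,n}\gamma_tr_t.\tag{15}$$

We use (15) at one round at most, according to three deterministic cases.

- If $t_0=N-W$, then $s_{t_0}\ge-3$ and $(N-t_0)/(mB)\ge\kappa$. Both (a) and (b) give $s_N\ge s^\circ-10$.
- If $t_0>N-W$ and $\Pi_{t_0-1,N}\ge1/2$, then $v_{t_0-1}>R\ge\kappa^2$, so $v_N\ge R/4$. By (11), $f(\mathbf w_N)\ge r_N^2/16\ge\kappa^2/256$.
- Otherwise, let $n\in[t_0,N]$ be the first index with $\Pi_{t_0-1,n}<1/2$. For $t_0-1\le t<n$, we have $v_t\ge\kappa^2/4$ and hence $r_t\ge\kappa/4$. Then (15) gives $s_n\ge\kappa/64-3>s^\circ$, so (a) applies.

Finally, $s_N\ge s^\circ-10\ge s^\circ/2$ implies $f(\mathbf w_N)\ge\lambda(s^\circ)^2/8\ge c\kappa$. The total failure probability is at most $0.08$. $\blacksquare$

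### D. Proof of Theorem 1

If $R=2\Gamma$, then $v_{n+1}\le(1-\varepsilon/R)v_n+\varepsilon$, so all rounds are calm. Otherwise $R=\kappa^2$. It remains to find one motor for all sequences.

Take $\rho=1/9$. For fixed $n$, put $z_j=3^{-(n-j)}\alpha_j$. By the Cauchy–Schwarz inequality,

$$\sum_{i<j<n}\rho^{n-i}\alpha_i\alpha_j=\sum_{i<j<n}3^{-(j-i)}z_iz_j\le\frac12\sum_{j<n}z_j^2=\frac12\sum_{j<n}\rho^{n-j}\alpha_j^2.$$

Since $H(l,l')\ge-\rho^{l+l'}/4$, the two sums in (9) total at least

$$\frac18\sum_{j<n\le B}9^{-(n-j)}\alpha_j^2\alpha_n.\tag{16}$$

Thus no policy can reverse the leading term of the drift.

Consider a calm block with $B\ge8R/\varepsilon$. By (10), $\sum u_n\ge B/(2R)$, so at least $B/(4R)$ indices have $u_n\ge1/(4R)$. These form at least $B/(8R)$ successive pairs, whose mean spacing is at most $8R$. By Jensen's inequality, (16) is at least

$$\frac{B}{64R}\,9^{-8R}\Big(\frac{b\delta}{4R}\Big)^3\ge3e^{-30R}b^3B.$$

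Choose $b=c_1\varepsilon e^{-30R}$ and $B=\lceil b^{-4}\rceil$, with a small absolute $c_1\le\beta$. Then $B\ge8R/\varepsilon$, and the error term in (9) is at most $2Cb^4B\le2e^{-30R}b^3B$. The right side of (9) is therefore at least $e^{-30R}b^3B\ge1$.

This motor has $\ln D\le C(R+\ln(1/\varepsilon))$, and Proposition 1 proves (5). $\blacksquare$

**Remark 1.** The model size in Theorem 1 does not depend on the horizon, and the initial gap may be zero. Consider static channels with common peak and average budgets $\bar P$ and $\tilde P\le\bar P$, and let $\bar a$ be the gain at peak power. Uniform power attains (4) with $\Gamma=(\bar P/\tilde P)^{1/2}$. For large models, optimized power control can therefore improve the worst-case floor over uniform power by at most a factor $C(\bar P/\tilde P)^{1/2}$.

## IV. Constant Versus Time-Varying Gain

In this section, we let the learning rate decrease with the model size held fixed. The hypothesis of Theorem 1 then eventually fails, and the choice of policy changes the order of the floor.

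### A. Constant Gain

A constant gain results from channel inversion, when feasible, or from uniform power over static channels.

**Theorem 2 (Logarithmic Floor).** Let $q\ge1$ and $a^{(n)}=\bar a$ for all $n$. For every loss satisfying Assumptions 1 and 2 and every initial model,

$$\mathcal E\le C\Delta\big(\ln\kappa+\kappa\varepsilon^{c/q}\big).\tag{17}$$

Conversely, $\liminf_{\eta\to0}\sup_F\mathcal E/\Delta\ge c\ln\kappa$, where the supremum is over these losses.

Here we rescale by $F(\mathbf w)=F^\star+\frac{\Delta}{2q}f(\sqrt{2qL/\Delta}\,\mathbf w)$. Again $f$ is 1-smooth with PL constant $1/\kappa$, and now

$$\mathbf w_{n+1}=\mathbf w_n-\varepsilon\nabla f(\mathbf w_n)+\sqrt{2\varepsilon}\,\mathbf Z_n.$$

For a smooth positive density $p$ with finite second moment, define $I(p)=\int p\|\nabla\ln p+\nabla f\|^2$.

**Lemma 3.** For every $M\ge2$,

$$\mathbb E_pf\le Cq\big(\kappa M^{-2}+\ln M\big)+\kappa M^{Cq}I(p).$$

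*Proof.* Assume $I=I(p)<\infty$ and put $G=M\sqrt q$. We treat large and small gradients separately.

For a Lipschitz vector field $V$, integration by parts gives

$$\mathbb E_p\langle V,\nabla f\rangle\le\sqrt{I\,\mathbb E_p\|V\|^2}+\mathbb E_p\operatorname{div}V.$$

Taking $V=\nabla f$ yields $\mathbb E_p\|\nabla f\|^2\le I+2q$. Next let $V$ be $\nabla f$ minus its projection onto the ball of radius $G/2$. This field is 1-Lipschitz, vanishes where $\|\nabla f\|\le G/2$, and satisfies $\langle V,\nabla f\rangle\ge\|V\|^2$. Therefore

$$\mathbb E_p\|V\|^2\le I+2q\,\mathbb P_p(\|\nabla f\|>G/2)\le3I+16q/M^2.$$

Where $\|\nabla f\|>G$, the PL inequality gives $f\le2\kappa\|V\|^2$. This region contributes at most $6\kappa I+32\kappa q/M^2$.

Set $E=40q\ln M$ and $\varrho=\sqrt q/M$. Points with $f<\kappa\varrho^2+E$ contribute at most $\kappa\varrho^2+E$. It remains to consider

$$\mathcal A=\{f\ge\kappa\varrho^2+E,\ \|\nabla f\|\le G\}.$$

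Cover $\mathcal A$ by the balls $\mathbb B(\mathbf z,\varrho)$ centered at a maximal $\varrho$-separated subset. From each center, follow the descending gradient flow at unit speed until $f$ has dropped by $E$. The PL inequality gives $\|\nabla f\|\ge\varrho$ along the path, so its length $\ell_{\mathbf z}$ is at most $\ell=E/\varrho$.

Let $\mathbf d(t)$ be the displacement and $E(t)$ the drop at arc length $t$. Smoothness gives $\frac{d}{dt}\|\nabla f\|^2\le2E'(t)$ almost everywhere. Hence

$$\varrho\|\nabla f(\mathbf z+\mathbf d(t))\|\le\varrho\sqrt{G^2+2E(t)}\le q+\varrho^2+E(t)/2.$$

Applying smoothness at $\mathbf z$ and at $\mathbf z+\mathbf d(t)$, we obtain

$$f(\mathbf w+\mathbf d(t))\le f(\mathbf w)-E(t)/2+3q\qquad\text{for }\mathbf w\in\mathbb B(\mathbf z,\varrho).\tag{18}$$

The function $\psi=\sqrt{pe^f}$ satisfies

$$\psi(\mathbf w)^2\le2\psi(\mathbf w+\mathbf d(\ell_{\mathbf z}))^2+2\ell\int_0^{\ell_{\mathbf z}}\|\nabla\psi(\mathbf w+\mathbf d(t))\|^2dt.$$

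Multiply by $e^{-f(\mathbf w)}$, use (18), and integrate:

$$\int_{\mathbb B(\mathbf z,\varrho)}p\le e^{3q}\int_{\mathbb B(\mathbf z,\ell+\varrho)}p\Big(2e^{-E/2}+\frac{\ell^2}2\|\nabla\ln p+\nabla f\|^2\Big).$$

By volume comparison, a point lies in at most $(2\ell/\varrho+3)^q\le(120M^3)^q$ of the larger balls. Since $120e^3\le M^{12}$, summing gives

$$\mathbb P_p(\mathcal A)\le M^{15q}\big(2M^{-20q}+\ell^2I/2\big)\le M^{-4}+M^{Cq}I.$$

On $\mathcal A$, we have $f\le\kappa qM^2/2$. Adding the three contributions proves the lemma. $\blacksquare$

*Proof of Theorem 2.* We use the interpolation of [13], [14], which does not require $e^{-f}$ to be integrable. For $0<t\le\varepsilon$, let $p_{n,t}$ be the density of

$$\mathbf w_{n,t}=\mathbf w_n-t\nabla f(\mathbf w_n)+\sqrt{2t}\,\mathbf Z_n.$$

It satisfies $\partial_tp=\operatorname{div}\big(p(\nabla\ln p+\nabla f+\mathbf e)\big)$, where $\mathbf e(\mathbf w)=\mathbb E[\nabla f(\mathbf w_n)\mid\mathbf w_{n,t}=\mathbf w]-\nabla f(\mathbf w)$. Integration by parts, Young's inequality and smoothness give

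$$\frac{d}{dt}\int p_{n,t}(f+\ln p_{n,t})\le-\frac12I(p_{n,t})+\frac12\mathbb E\|\mathbf w_{n,t}-\mathbf w_n\|^2.\tag{19}$$

Write $\operatorname{Av}$ for the upper limit, as $N\to\infty$, of averages over $2\le n\le N$ and $t\in(0,\varepsilon]$. The descent inequality gives $\operatorname{Av}\mathbb E\|\nabla f(\mathbf w_n)\|^2\le2q$. Hence $\operatorname{Av}\mathbb E\|\mathbf w_{n,t}-\mathbf w_n\|^2\le4q\varepsilon$.

The second moment of $\mathbf w_N$ is $O(N^2)$, so its differential entropy is at most $O(\ln N)$. Since $f\ge0$, integrating and summing (19) yields $\operatorname{Av}I(p_{n,t})\le4q\varepsilon$.

Smoothness also gives $f(\mathbf w_n)\le2f(\mathbf w_{n,t})+\|\mathbf w_{n,t}-\mathbf w_n\|^2$. By Lemma 3, for an absolute $C_1$,

$$\operatorname{Av}\mathbb Ef(\mathbf w_n)\le Cq\big(\kappa M^{-2}+\ln M+\kappa\varepsilon M^{C_1q}\big).$$

Take $M=\min\{\kappa,\varepsilon^{-1/((C_1+2)q)}\}$. If $M\ge2$, this gives (17). If $M<2$, then (17) follows from (4).

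For the converse, let $z=\frac12\sqrt{\ln\kappa}$ and $l(t)=2z/\sqrt\kappa+2t/\kappa$. Define an even function $\tilde f$ by $\tilde f(0)=0$ and

$$\tilde f'(t)=\min\{t,\max\{2z-t,\ l(t)\}\}\qquad(t\ge0).$$

It is 1-smooth. For $t\ge0$, it satisfies $\tilde f\le t^2/2$ and $\tilde f\le z^2+\int_0^tl=\kappa l(t)^2/4$. Since $\tilde f'\ge\min\{t,l(t)\}$, it has PL constant $1/\kappa$.

The integral of $e^{-\tilde f}$ over $[-z,z]$ is at most $\sqrt{2\pi}$. On $[z,z+\sqrt\kappa/z]$, we have $\tilde f\le z^2+8$, so the integral there is at least $e^{-8}\kappa^{1/4}/z\ge c$. Outside $[-z,z]$, we have $\tilde f\ge z^2/2$. Thus $\tilde f$ has mean at least $c\ln\kappa$ under the density proportional to $e^{-\tilde f}$.

Now take $f(\mathbf w)=\sum_i\tilde f(w_i)$, and consider the time-averaged laws of one coordinate as $N\to\infty$ and then $\varepsilon\to0$. By (3), they are tight. Taylor expansion of a smooth compactly supported test function shows that every limit $\pi$ solves $\pi''+(\tilde f'\pi)'=0$ in distributions. Hence

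$$\pi(t)=e^{-\tilde f(t)}\Big(k_1+k_2\int_0^te^{\tilde f}\Big),$$

and nonnegativity forces $k_2=0$. Lower semicontinuity of the mean, summed over the $q$ coordinates, proves the converse. $\blacksquare$

### B. Slowly Varying Gain

We next let the gain vary on the scale of $1/\varepsilon$ rounds. This describes a periodic power schedule, or uniform power over a periodically fading channel.

**Theorem 3 (Effect of a Ripple).** Let $u:\mathbb R\to[0,1]$ be periodic, piecewise continuous, and not almost everywhere constant. There are $C_u,\varepsilon_u>0$, depending only on $u$, such that the following holds. If

$$a^{(n)}=\bar a\,u(n\varepsilon),\qquad\varepsilon\le\varepsilon_u,\qquad q\ge C_u\ln\kappa,$$

then some loss satisfying Assumptions 1 and 2 obeys (5) from every initial model, for all sufficiently large $N$. The constant $c$ in (5) does not depend on $u$.

*Proof.* Let $\langle\cdot\rangle$ denote the average over a period $T_u$. For small $\varepsilon$, any $\lceil T_u/\varepsilon\rceil$ consecutive rounds have $\sum\gamma_n\ge T_u\langle u\rangle/2>0$. Hence $v_n\le R$ for all $n$, with $R$ depending only on $u$. We construct a motor for which $D$ and $\varepsilon/\delta$ are also bounded in terms of $u$.

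Take $\rho=e^{-\nu\varepsilon}$ and $B=\lceil T/\varepsilon\rceil$, with $\nu\le1$ and $T$ to be chosen. Define

$$P_\nu(t)=\nu\int_0^\infty e^{-\nu\tau}u(t-\tau)\,d\tau,\qquad Q_\nu(t)=\nu\int_0^\infty e^{-\nu\tau}u(t+\tau)\,d\tau.$$

As $\varepsilon\to0$, the triple sum in (9) converges as a Riemann sum, uniformly in the starting round. Extending the two outer integrations to infinity changes the limit by at most $C$. The right side of (9) is therefore at least

$$b^3T\mathcal J_\nu-C(b^4\nu T+1)-o(1),\qquad\mathcal J_\nu=\frac\nu8\big\langle u\,(P_{4\nu}Q_\nu+P_\nu Q_{4\nu}-2P_\nu Q_\nu)\big\rangle.\tag{20}$$

Let $U_1,U_2$ be the periodic functions of mean zero with $U_1'=u-\langle u\rangle$ and $U_2'=U_1$. Repeated integration by parts gives, uniformly in $t$,

$$P_\nu=\langle u\rangle+\nu U_1-\nu^2U_2+O_u(\nu^3),\qquad Q_\nu=\langle u\rangle-\nu U_1-\nu^2U_2+O_u(\nu^3).$$

It follows that

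$$P_{4\nu}Q_\nu+P_\nu Q_{4\nu}-2P_\nu Q_\nu=-30\nu^2\langle u\rangle U_2-6\nu^2U_1^2+O_u(\nu^3).$$

Since $\langle uU_2\rangle=-\langle U_1^2\rangle$ and $\langle uU_1^2\rangle=\langle u\rangle\langle U_1^2\rangle$,

$$\mathcal J_\nu=3\nu^3\langle u\rangle\langle U_1^2\rangle+O_u(\nu^4).$$

The leading coefficient is positive because $u$ is nonconstant. Fix $\nu$ with $\mathcal J_\nu>0$. With $C$ as in (20), fix $b\le\min\{\beta,\mathcal J_\nu/(2C\nu)\}$, and then $T$ with $b^3T\mathcal J_\nu/2\ge C+2$.

For small $\varepsilon$, the expression in (20) is at least 1. Since $\nu\varepsilon/2\le\delta\le\nu\varepsilon$, we obtain a motor with $D$ and $\varepsilon/\delta$ bounded in terms of $u$. Proposition 1 completes the proof. $\blacksquare$

**Remark 2.** Over static channels, compare the gains $0.98\,\bar a$ and $(0.99+0.01\sin n\varepsilon)\,\bar a$, obtained by scaling all powers together. The second policy uses at least as much power in every round, and (3) ranks it as better. Fix $q\ge C\ln\kappa$ and take $\eta$ sufficiently small. The worst-case floor is then $\Theta(\Delta\ln\kappa)$ for the first policy and $\Theta(\kappa\Delta)$ for the second. Thus the descent bound can misrank two nearly identical policies by a factor of order $\kappa/\ln\kappa$.

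**Remark 3.** If the constant gain $\bar a$ is feasible, Theorem 2 gives a floor $O(\Delta\ln\kappa)$ whenever $q\le c\ln(1/\varepsilon)/\ln\kappa$. Theorem 1 excludes this for every policy once $q\ge C\kappa^2(\kappa^2+\ln(1/\varepsilon))$. For fixed large $\kappa$, the transition therefore occurs at a model size of order $\ln(1/\varepsilon)$.

## V. Conclusion

We studied the channel-noise floor of Air-FEEL with a fixed learning rate and bounded gain. For large models, the factor $\kappa$ in the PL convergence bound survives every power control policy that is independent of the noise. For a fixed model size and a vanishing learning rate, a constant gain reduces it to $\ln\kappa$, while a slow periodic ripple restores it in dimension $O_u(\ln\kappa)$.

These are worst-case, long-run statements. The losses in Theorems 1 and 3 depend on the system parameters, including $\eta$, and have a line of minimizers. For unrestricted policies, our value of $N_1$ is exponential in $\kappa^2$. We leave open whether these converses hold with a unique minimizer, and whether a model size polylogarithmic in $\kappa/\varepsilon$ suffices for all policies.
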